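\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fT}{\mathfrak T}
\newcommand{\cR}{\mathcal R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Depth--Size Tradeoffs for Shortest Paths\\ in Feedforward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how much depth helps a neural network to find shortest paths.
Given a weighted graph with $k\le n$ steps of $n$ vertices each, the task is to decide which of two targets is nearer to a source.
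ReLU networks with $l$ hidden layers need $n^{\Theta(k^{1/\lfloor l/2\rfloor})}$ nodes, for every $l$ from $2$ up to a constant multiple of $\log k$, where the size becomes polynomial.
If minima, sorting, or other piecewise affine nodes are allowed, the size is $n^{\Theta(k^{1/l})}$, and multiplication does not improve it.
The lower bounds are unconditional, allow arbitrary real weights, and give constant classification error.
Thus divide-and-conquer dynamic programming is optimal at each of these depths, up to a constant factor in the exponent.
\end{abstract}

\section{Overview}

A \emph{ReLU network} consists of hidden nodes arranged in layers.
Each node applies $\sigma(z)=\max\{0,z\}$ to an affine function of the input and of the nodes in earlier layers.
The output is an affine function of the input and of all nodes.
Let $\fN(m,l)$ be the class of functions computed with at most $l$ hidden layers and at most $m$ hidden nodes in total.
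The weights are arbitrary real numbers.

These networks will be tested on the basic problem of dynamic programming.
Take $k+1$ copies of $\{0,\dots,n-1\}$, with all $n^2$ edges from each copy to the next.
Given edge lengths $w\in\R_{\ge0}^{kn^2}$ and $b\in\{0,1\}$, let $\dist_b(w)$ be the length of a shortest path from vertex $0$ of the first copy to vertex $b$ of the last.
An \emph{instance} is a vector $w$ with $\dist_0(w)\ne\dist_1(w)$, and its label is the nearer target $b$.
A \emph{data set} $S$ is a finite list of instances.
A function $f$ predicts label $1$ exactly when $f(w)\ge1/2$, and $\cR_S(f)$ is the fraction of $S$ on which this prediction is wrong.
Throughout, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{thm:relu}
Let $l\ge2$, put $h:=\lfloor l/2\rfloor$, and suppose $n\ge k\ge C^h$.
There is a data set $S$ such that
\[
  \min_{f\in\fN(m,l)}\cR_S(f)\ge\frac19
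  \qquad\text{whenever}\qquad
  m\le n^{ck^{1/h}}.
\]
On the other hand, every data set is classified without error by a member of $\fN(m,l)$ with $m\le n^{3k^{1/h}}$.
\end{theorem}

For instance, let $k=n$.
The size is then $2^{\Theta(n\log n)}$ with two or three hidden layers, $2^{\Theta(\sqrt n\log n)}$ with four or five, and so on, until it becomes polynomial at depth $\Theta(\log n)$.
A single standard problem therefore exhibits an entire depth hierarchy.

The oscillation counting of \citet{telgarsky15} cannot prove such a bound, since the distances have only $n^{O(\log n)}$ affine pieces along any line \citep{gusfield}.
That method gives $n^{\Omega((\log n)/l)}$ when applied to the parametric instances of \citet{carstensen} and \citet{mulmuley_shah}, which appears to be the best previous lower bound for this problem.

Section~\ref{sec:analysis} proves Theorem~\ref{thm:relu} together with the companion result below.
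Section~\ref{sec:related} describes the sources of the ideas and what remains open.

\subsection{Refined bounds}

The division of $l$ by two is particular to the ReLU, which spends one layer comparing numbers and another selecting among them.
The second result allows far more powerful nodes, and also controls the precision of the edge lengths.

Let $\fT(m,l,D)$ consist of the functions computed by the following kind of procedure.
In each of $l$ rounds, it learns the signs at the input of at most $m$ polynomials of degree at most $D$, called \emph{tests}.
It then returns the value of one more polynomial of degree at most $D$.
Each polynomial may depend in any way on the signs learned in earlier rounds.

For example, suppose each node of a network with $l$ hidden layers tests the signs of some polynomials in earlier values, and then outputs a polynomial in those values selected by the signs.
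If these polynomials have degree at most $a\ge1$ and there are $m$ tests in all, the network lies in $\fT(m,l,a^l)$.
The case $a=1$ includes ReLUs and thresholds, with one test each, as well as nodes that sort $r$ numbers or take their minimum, with $\binom r2$ tests each.
The case $a=2$ includes products and hard attention.

\begin{theorem}\label{thm:general}
Let $l,D\ge1$ and $n\ge k\ge C^l$.
There is a data set $S$ such that
\[
  \min_{f\in\fT(m,l,D)}\cR_S(f)\ge\frac19
  \qquad\text{whenever}\qquad
  mD\le n^{ck^{1/l}}.
\]
If $D=1$, its edge lengths are integers with $O(lk^{1/l}\log n)$ bits.
On the other hand, $l$ layers of minimum nodes, with at most $n^{3k^{1/l}}$ tests, compute $\dist_0$ and $\dist_1$ exactly on all inputs.
\end{theorem}

Two copies of a network for $\dist_0$ give a perfect classifier.
Hence, up to a factor of two, both lower bounds also apply to computing a distance exactly.

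\section{Analysis}\label{sec:analysis}

The lower bounds repeatedly disguise a small classification problem.
Each disguise multiplies the length of the graph by $O(g)$, for a parameter $g$, and costs any network of size $n^{o(g)}$ one round of tests or two ReLU layers.
The upper bounds come from multiplying matrices in the $(\min,+)$ semiring.

The Schwartz--Zippel lemma will be used in the following form: if independent variables are each uniform on $N$ values, then a nonzero polynomial of degree $D$ in them vanishes with probability at most $D/N$.

\subsection{Lower bound}

A \emph{problem} $P$ is a random pair $(X,Y)\in\R^d\times\{0,1\}$, drawn uniformly from a finite list.
Write $\err(P;\mathcal F)$ for the least probability of misclassification by a function in the class $\mathcal F$.
A \emph{seed} is a problem in $\R^3$ of the form
\[
  X_i=\varepsilon_i\Lambda^{e_i}\quad(i=1,2,3),
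  \qquad Y=\text{a function of }(\varepsilon_1,\varepsilon_2,\varepsilon_3),
\]
where $\Lambda,Q$ are positive integers, and the $\varepsilon_i\in\{-1,1\}$ and $e_i\in\{0,\dots,Q-1\}$ are independent and uniform.

Fix integers $g\ge1$ and $B\ge2$, and let
\[
  V:=\bigl\{(r,r^2,r',r'^2): r,r'\in\{0,\dots,B-1\}\bigr\}\subseteq\Z^4 .
\]
A \emph{mask} consists of functions $\varphi_1,\dots,\varphi_g:V\to\R$ and a random vector $Z=(Z_1,\dots,Z_g)\in(\R^4)^g$, uniform on a finite list, such that $v\mapsto\ip{Z_j}{v}$ always has a unique minimizer $v_j\in V$.
The \emph{value} of the mask is $\mu:=\sum_j\varphi_j(v_j)$.
To \emph{mask} a problem with parameters $K,M>0$, keep its label and replace each coordinate $X_i$ by the $4g+1$ numbers
\[
  (t_i,z_i):=\bigl(X_i+K\mu^{(i)},\ MZ^{(i)}\bigr).
\]
Here the $(Z^{(i)},\mu^{(i)})$ are copies of $(Z,\mu)$, independent of each other and of $(X,Y)$.

Four lemmas give the lower bounds; their proofs follow the statements.
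The first says that shortest paths can undo masks.
Notice that the number of vertices it needs is only polynomial in the number of maskings.

\begin{lemma}\label{lem:embed}
Mask a seed $h\ge1$ times, each time taking $M$ sufficiently large in terms of the mask, $K$, and the earlier choices.
If $(95g)^h\le k$ and $(2+hB^2)^4\le n$, then an affine map sends every point of the resulting problem to an instance with the same label.
\end{lemma}

The next two say that networks spend layers on undoing masks.
In both, $P$ is a problem supported on $[-R,R]^d$, and $M>0$ is arbitrary.

\begin{lemma}\label{lem:round}
Let $m,l,D\ge1$.
There is a mask such that, for all large $K$, the masked problem $P'$ satisfies
\[
  \err\bigl(P';\fT(m,l,D)\bigr)\ge\bigl(1-2mDB^{-g}\bigr)\err\bigl(P;\fT(m,l-1,D)\bigr).
\]
If $D=1$, then $K=32dgB^{g+1}R$ suffices.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $m\ge1$, $l\ge2$, $g\ge48$, and $B\ge64$.
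There is a mask such that, for all large $K$, the masked problem $P'$ satisfies
\[
  \err\bigl(P';\fN(m,l)\bigr)\ge\bigl(1-4dm^2B^{-g/100}\bigr)\err\bigl(P;\fN(m,l-2)\bigr).
\]
\end{lemma}

The last deals with whatever is left of the network.

\begin{lemma}\label{lem:seed}
For each class $\mathcal F$ of the form $\fT(m,0,D)$ or $\fN(m,1)$, some seed $P$ has $\err(P;\mathcal F)\ge0.12$.
For $\fT(m,0,1)$, one may take $Q=1$.
\end{lemma}

To subtract a mask, the path will jump by a vector $v\in V$, pay a cost that depends on both $v$ and its previous position, and then jump back.
It does not have to remember $v$, because the large numbers $z_i$ force the same choice in both directions.

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
A \emph{program} with input $x\in\R^d$ controls a position $p\in\Z^4$, initially $0$.
It is a list of instructions of two kinds.
\begin{itemize}
\item A \emph{read} pays $x_i\ip{a}{p}$ and leaves $p$ unchanged. It specifies the index $i$ and a vector $a$, which is a standard basis vector or its negative.
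\item A \emph{move} chooses $v$ from a specified finite subset of $\Z^4$, pays a specified function of $(p,v)$, and replaces $p$ by $p+v$.
\end{itemize}
A \emph{run} is a choice of $v$ at every move.
Say that a program \emph{solves} a problem with \emph{span} $\omega$ if, at every point of the problem, it has a unique cheapest run, this run stays in $\{0,\dots,\omega\}^4$, and a fixed function of its final position gives the label.

A seed is solved with span $1$ by four instructions: move for free by any $v\in\{0,1\}^3\times\{0\}$, and then pay $-x_ip_i$ for $i=1,2,3$.
The cheapest run ends with $p_i=1$ exactly when $\varepsilon_i=1$.

Now suppose a program solves $P$, and mask $P$.
Write $z_i=(z_{i1},\dots,z_{ig})$.
Replace each read of $x_i$, with vector $a$, by a read of $t_i$ with the same vector, followed by $g$ \emph{excursions}.
Excursion $j$ starts at the current position $p_0$.
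It moves to $p_1=p_0+v$ with $v\in V$, paying $-K\varphi_j(v)\ip{a}{p_0}$, and then moves for free to $p_2=p_1-v'$ with $v'\in V$.
Using four reads at $p_0$, eight at $p_1$, and four at $p_2$, it also pays
\begin{equation}\label{eq:heavy}
  -\ip{z_{ij}}{p_0}+2\ip{z_{ij}}{p_1}-\ip{z_{ij}}{p_2}
  =\ip{z_{ij}}{v}+\ip{z_{ij}}{v'}.
\end{equation}
At a point of the masked problem, the terms \eqref{eq:heavy} are proportional to $M$, and no other cost depends on $M$.
These terms do not depend on the position, so they can all be minimized at once.
There are finitely many points and runs.
Hence, for large $M$, every cheapest run takes $v=v'=v_j^{(i)}$, the minimizer for $Z_j^{(i)}$, in every excursion.

In a run with this property, each excursion returns to where it began.
Apart from the now fixed terms \eqref{eq:heavy}, the instructions that replace a read at position $p$ therefore cost
\[
  \Bigl(t_i-K\sum_j\varphi_j\bigl(v_j^{(i)}\bigr)\Bigr)\ip{a}{p}=X_i\ip{a}{p}.
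\]
So these runs correspond to the runs of the old program, with the same final positions and with costs shifted by a common amount.
The new program thus solves the masked problem.
The span has grown by at most $B^2$, and the length by a factor of at most $18g+1\le19g$.

After $h$ maskings, the span is at most $\omega:=1+hB^2$ and the length is at most $4(19g)^h\le k-1$.
Identify $\{0,\dots,\omega\}^4$ with some of the $n$ vertices, the origin being vertex $0$.
Each instruction gives one step of the graph, whose edges are its transitions within this box and whose lengths are their costs.
These lengths are affine in the input.
Pad to $k-1$ steps with edges of length zero that keep the position.
In the last step, join each position to its label by an edge of length zero.

Give all remaining edges a large constant length.
At every point of the problem, the cheapest run is then the unique shortest path from the source to the last copy, so the nearer target is the label.
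Finally, add a constant to all lengths to make them nonnegative at these points.
This changes no comparison, since every path has $k$ edges.
\end{proof}

Both masks are built from \emph{noisy digits}.
For a positive integer $N$, a noisy digit is $\zeta=s+u$, where $s$ and $u$ are independent and uniform on
\[
  \{0,1,\dots,B-1\}
  \qquad\text{and}\qquad
  \Bigl\{0,\frac1{4N},\dots,\frac{N-1}{4N}\Bigr\}
\]
respectively.
Over the integers, $r\mapsto r^2-2\zeta r$ is minimized at $r=s$, with a margin of more than $1/2$.
A shortest path thus recovers $s$ exactly, whereas a test sees the noise as well.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Take independent noisy digits $\zeta_j=s_j+u_j$ with $N=B^g$, and put
\[
  Z_j:=(-2\zeta_j,1,0,1),\qquad \varphi_j(r,r^2,r',r'^2):=B^{j-1}r .
\]
Then $\mu=\sum_jB^{j-1}s_j$ is uniform on $\{0,\dots,B^g-1\}$.
Let $\boldsymbol\mu\in\R^d$ and $\boldsymbol\zeta\in\R^{dg}$ collect the values and digits of the $d$ copies, and set $\eta:=R/K$.
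On the masked problem, a test of the first round is a polynomial $q$ of degree at most $D$ in $\tau:=t/K$ and $\boldsymbol\zeta$, and always $\|\tau-\boldsymbol\mu\|_\infty\le\eta$.

It suffices to show that, except with probability $2DB^{-g}$, the sign of $q(\cdot,\boldsymbol\zeta)$ is constant on this cube around $\boldsymbol\mu$.
Indeed, fix masks for which this holds for all tests of the first round.
As a function of $X\in[-R,R]^d$, the procedure then agrees with a member of $\fT(m,l-1,D)$, and $(X,Y)$ still has distribution $P$.

Assume $q$ is nonzero, since otherwise its sign is constant.
Expand it in monomials of $\boldsymbol\zeta$ and pick a nonzero coefficient, which is a polynomial in $\tau$.
This coefficient vanishes at $\boldsymbol\mu$ with probability at most $DB^{-g}$.
If it does not vanish, then, conditionally on the digits $s$, the noise gives $q(\boldsymbol\mu,\boldsymbol\zeta)=0$ with probability at most $D/N$.
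So if a set of possible values of $(\boldsymbol\mu,\boldsymbol\zeta)$ lies in the zero set of a nonzero polynomial of degree at most $D$, it has probability at most $2DB^{-g}$.
Call such a set \emph{thin}.

For small enough $\eta$, independent of $q$, the possible values within distance $\eta$ of a zero of $q$ form a thin set.
Otherwise, as there are finitely many sets of possible values, one set that is not thin would occur along a sequence $\eta\to0$.
Scale the corresponding polynomials to have unit coefficient norm.
A subsequence converges to a nonzero polynomial vanishing on that set, which is a contradiction.
Since a polynomial with no zero on a cube has constant sign there, the claim follows.

For $D=1$ and the stated $K$, one has $d\eta=1/(32gBN)$.
If $q$ does not involve $\tau$, there is nothing to prove.
Otherwise scale $q$ so that the coefficient of some $\tau_i$ is $1$ and those of the other $\tau_{i'}$ lie in $[-1,1]$.
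The sign can then vary on the cube only if $|q(\boldsymbol\mu,\boldsymbol\zeta)|\le d\eta$.
Conditionally on the other copies, this value has the form $\mu+\sum_ja_j\zeta_j+b$ in terms of copy $i$.
\begin{itemize}
\item If all $|a_j|\le1/(4gB)$, the event forces $|\mu+b|<1/2$, which allows at most one value of $\mu$.
\item If some $|a_j|>1/(4gB)$, changing $u_j$ changes the value by more than $2d\eta$. Given all other variables, the event allows at most one value of $u_j$.
\end{itemize}
In both cases the probability is at most $B^{-g}$.
\end{proof}

The value of this mask is a sum of functions of single digits, so one hidden layer can compute it.
To remove a second layer, the value will instead be a sum of products of digits, with the two factors presented at unrelated random scales.

Given $H\in\fN(m,1)$ and a point $p$, \emph{freeze} $H$ at $p$ by replacing each node $\sigma(\ell)$ with $\ell$ if it is \emph{active}, meaning $\ell(p)>0$, and with $0$ otherwise.
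The result is an affine function that agrees with $H$ at $p$.

\begin{lemma}\label{lem:trace}
Let $m\ge1$, $g\ge48$, and $B\ge64$.
There are a mask and an $\eta>0$ such that every $H:\R\times\R^{4g}\to\R$ in $\fN(m,1)$ satisfies
\[
  \Pr\bigl[\alpha\ne0\ \text{ and }\ |H(\mu,Z)|\le\eta|\alpha|\bigr]\le4mB^{-g/100},
\]
where $\alpha$ is the coefficient of the first variable when $H$ is frozen at $(\mu,Z)$.
\end{lemma}

\begin{proof}
Take independent noisy digits $\zeta_j=s_j+u_j$ and $\zeta'_j=s'_j+u'_j$ for $j\le g$, and independent scales $\rho,\rho'$, uniform on $\{1,\Lambda,\dots,\Lambda^{Q-1}\}$.
Put
\[
  Z_j:=(-2\rho\zeta_j,\ \rho,\ -2\rho'\zeta'_j,\ \rho'),
  \qquad
  \varphi_j(r,r^2,r',r'^2):=\lambda_jrr',
\]
so that $\mu=\sum_j\lambda_js_js'_j$.
The numbers $\lambda_j,N,Q,\Lambda,\eta$ will be chosen below, independently of $H$.
Let $E$ be the event in the statement.
Once the scales are fixed, write the frozen function as
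\[
  \alpha\tau+\beta+\ip{\gamma}{(\zeta,\zeta')},
\]
where $\tau$ is the first variable.

\emph{Step 1: $\alpha$ and $\beta$ are additive in $\zeta$ and $\zeta'$.}
At $(\mu,Z)$, the input of a node has the form
\begin{equation}\label{eq:three}
  (a\mu+b)+\rho A(\zeta)+\rho'A'(\zeta'),
\end{equation}
where $A,A'$ are affine functions that do not depend on the scales.
Let $\|A\|$ be the largest absolute value of a coefficient of $A$, including its constant term, and let $\kappa:=1/(16gBN)$.
Always $|A(\zeta)|\le\|A\|/\kappa$.

Moreover, $|A(\zeta)|\ge\kappa\|A\|$ except with probability $1/N$.
Indeed, if all linear coefficients are at most $\|A\|/(2gB)$ in absolute value, then $|A(\zeta)|\ge\|A\|/2$.
Otherwise, varying some $u_j$ produces values more than $2\kappa\|A\|$ apart, and at most one of them is too small.
The same bounds hold for $A'$.

Assign the three terms of \eqref{eq:three} the \emph{sizes} $|a\mu+b|$, $\rho\|A\|$, and $\rho'\|A'\|$.
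Take $\Lambda>9/\kappa^4$.
The scales are independent of each other and of $\mu$, so two given sizes are nonzero and within a factor $3/\kappa^2$ of each other with probability at most $1/Q$.
Thus, except with probability $m(3/Q+2/N)$, every node obeys the following rule: it is active exactly when its term of largest size is positive.
Break ties in this rule in favor of the later term.

Fix the scales.
For each node, the line of values of $\mu$ splits into at most three intervals, on each of which the rule is constant, depends only on $\zeta$, or depends only on $\zeta'$.
The common refinement has at most $2m+1$ intervals.
Both $\alpha$ and $\beta$ are affine functions of the activity indicators of the nodes.
Hence for each interval $I$ there are functions $\alpha_1,\alpha_2,\beta_1,\beta_2$ such that
\begin{equation}\label{eq:additive}
  \alpha=\alpha_1(\zeta)+\alpha_2(\zeta'),\qquad
  \beta=\beta_1(\zeta)+\beta_2(\zeta')
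\end{equation}
whenever $\mu\in I$ and all nodes obey the rule.

\emph{Step 2: on $E$, the vector $\gamma$ is negligible.}
Fix all random variables except one of the $2g$ noises, and let $\gamma_\ast$ be the corresponding entry of $\gamma$.
The point $(\mu,Z)$ moves along a line, so the set of active nodes takes at most $m+1$ values.
For a set of active nodes with $|\gamma_\ast|>8N\eta|\alpha|$, at most one value of the noise gives $|H|\le\eta|\alpha|$.
So, except with probability $2g(m+1)/N$, the event $E$ implies $\|\gamma\|_\infty\le8N\eta|\alpha|$, and therefore
\begin{equation}\label{eq:close}
  |\mu+\beta/\alpha|\le\eta':=(1+16gBN)\eta .
\end{equation}

\emph{Step 3: $\mu$ is rarely close to a ratio of additive functions.}
The $25$ rational functions
\[
  -\frac{y_a+y'_b}{x_a+x'_b}\qquad(1\le a,b\le5)
\]
involve only $20$ variables, so they are algebraically dependent.
Fix a nonzero polynomial $\Psi$ on $5\times5$ matrices that vanishes on every matrix of this form.

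Call a tuple of vectors $\xi_1,\xi'_1,\dots,\xi_g,\xi'_g\in\{0,\dots,B-1\}^5$ \emph{spanning} if the matrices $\xi_j(\xi'_j)^\top$ span $\R^{5\times5}$.
For a spanning tuple, $\Psi\bigl(\sum_j\lambda_j\xi_j(\xi'_j)^\top\bigr)$ is a nonzero polynomial in $\lambda$.
There are finitely many tuples, so $\lambda$ can be fixed to make all these values nonzero.
By continuity there is then an $\eta_0>0$ such that they remain nonzero when each matrix entry is changed by at most $\eta_0$.
These choices depend only on $g$ and $B$.

A uniformly random tuple is very likely to be spanning.
A proper subspace of matrices is annihilated by a nonzero linear functional, so it contains $\xi_j(\xi'_j)^\top$ with probability at most $2/B$.
If the tuple is not spanning, then at least $g-24$ of its matrices lie in the proper subspace spanned by their predecessors.
This has probability at most
\[
  2^g(2/B)^{g-24}\le(8/B)^{g/2}\le B^{-g/4}.
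\]

Now take any functions $\alpha_1,\alpha_2,\beta_1,\beta_2$, and let $\theta$ be the probability that
\begin{equation}\label{eq:ratio}
  \alpha_1(\zeta)+\alpha_2(\zeta')\ne0
  \qquad\text{and}\qquad
  \Bigl|\mu+\frac{\beta_1(\zeta)+\beta_2(\zeta')}{\alpha_1(\zeta)+\alpha_2(\zeta')}\Bigr|\le\eta_0 .
\end{equation}
Draw five independent copies of $\zeta$ and five of $\zeta'$.
By two applications of Jensen's inequality, all $25$ pairs satisfy \eqref{eq:ratio} with probability at least $\theta^{25}$.
Their values of $\mu$ form the matrix $\sum_j\lambda_j\xi_j(\xi'_j)^\top$, where $\xi_j$ and $\xi'_j$ list the five copies of $s_j$ and of $s'_j$.
If all pairs satisfy \eqref{eq:ratio}, this matrix is entrywise within $\eta_0$ of a zero of $\Psi$, so the tuple is not spanning.
Hence $\theta\le B^{-g/100}$.

To finish, take $N$ and $Q$ so large that the exceptional probabilities in Steps 1 and 2 sum to at most $B^{-g/100}$.
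Then take $\Lambda$ as in Step 1, and $\eta$ so that $\eta'\le\eta_0$.
Outside the exceptional events, \eqref{eq:additive} and \eqref{eq:close} show that $E$ implies \eqref{eq:ratio} for one of at most $2m+1$ quadruples of functions, which are determined by the scales.
Thus $\Pr[E]\le(2m+2)B^{-g/100}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Use the mask of Lemma~\ref{lem:trace}, with $K\ge dR/\eta$.
Absorbing constants into the weights, regard the network as a function of the variables $(t_i/K,z_i/M)$, and let $p:=(\mu^{(i)},Z^{(i)})_{i\le d}$.

Let $H$ be the input of a node in one of the first two hidden layers, so that $H\in\fN(m,1)$.
Let $\alpha_i$ be the coefficient of $t_i/K$ when $H$ is frozen at $p$.
Conditioning on all copies but the $i$th leaves a member of $\fN(m,1)$, to which Lemma~\ref{lem:trace} applies.
So, except with probability $4dm^2B^{-g/100}$, for all such $H$ and all $i$,
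\[
  \alpha_i=0\qquad\text{or}\qquad|H(p)|>\eta|\alpha_i| .
\]
Fix masks with this property.
As a function of $X\in[-R,R]^d$, each frozen function equals $H(p)+\sum_i\alpha_iX_i/K$, and the sum is at most $\eta\max_i|\alpha_i|$ in absolute value.
Each frozen function therefore has constant sign on the cube.

In the first layer, the frozen functions are the actual inputs of the nodes, so no node of that layer changes its activity on the cube.
The frozen functions of the second layer are then the actual inputs too, and no node of that layer changes its activity either.
Both layers are thus affine in $X$, and the network agrees on the cube with a member of $\fN(m,l-2)$.
Since $(X,Y)$ is independent of the masks, the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Consider a nonzero polynomial in $X$ with at most $T$ monomials, and take $\Lambda>T^2$.
The absolute values of its terms depend only on $e=(e_1,e_2,e_3)$.
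Two distinct terms have different degrees in some $X_i$.
Given the other coordinates of $e$, they are within a factor $T$ of each other for at most one value of $e_i$.
So, except with probability $T^2/Q$ over $e$, one term exceeds all others combined.
The sign of the polynomial is then $\pm\prod_{i\in J}\varepsilon_i$, for a set $J$ and a sign determined by $e$.

For $\fT(m,0,D)$, let $Y$ be the majority of the $\varepsilon_i$, and apply this to $f-1/2$ with $T=(D+1)^3$.
Majority is neither constant nor a signed product.
So, for every unexceptional $e$, one of the eight sign patterns is misclassified.

For $\fN(m,1)$, let $Y=1$ exactly when $\varepsilon_1\varepsilon_2\varepsilon_3=1$, and apply the observation to the nonzero input of each node, with $T=4$.
For unexceptional $e$, the activity of each node depends on at most one $\varepsilon_i$, so $f$ is a polynomial of degree at most two in $\varepsilon$.
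Hence $\sum_\varepsilon\varepsilon_1\varepsilon_2\varepsilon_3(f-1/2)=0$.
If all eight patterns were classified correctly, this sum would be positive.
For affine $f$, the same argument applies to every $e$, and in particular with $Q=1$.

In the other cases, a large $Q$ makes the exceptional probability at most $0.04$, and the error is at least $0.96/8=0.12$.
\end{proof}

\subsection{Upper bound}

The lengths in each step of the graph form an $n\times n$ matrix, and the distances are entries of the $(\min,+)$ product of these $k$ matrices.

\begin{lemma}\label{lem:upper}
Let $n\ge k\ge4^h$.
Then $h$ layers of minimum nodes, with at most $n^{3k^{1/h}}$ tests, compute $\dist_0$ and $\dist_1$ everywhere.
On any finite set of inputs, they are computed by a ReLU network with $2h$ hidden layers and at most $n^{3k^{1/h}}$ nodes.
\end{lemma}

\begin{proof}
Let $G:=\lceil k^{1/h}\rceil$.
In each of $h$ stages, split the current matrices into consecutive groups of $G$, the last possibly smaller, and replace each group by its product.
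An entry of such a product is the minimum of $r\le n^{G-1}$ sums of earlier entries.
There are at most $hkn^2$ minima, so the total of $r^2$ over all of them is at most $hkn^{2G}\le n^{2G+2}\le n^{3k^{1/h}}$.
This proves the first claim.

On a finite set of inputs, the arguments $a_1,\dots,a_r\ge0$ of a minimum take finitely many values.
Choose $\delta>0$ below all their nonzero differences, and choose $W$ so that $W\delta$ exceeds all their values.
Then
\[
  \min_ia_i=\sum_{i=1}^r\sigma\Bigl(a_i-W\sum_{j<i}\sigma(a_i-a_j+\delta)-W\sum_{j>i}\sigma(a_i-a_j)\Bigr).
\]
Indeed, the inner sums vanish for the first minimizer $i$, and total at least $\delta$ for every other $i$.
The right side uses $r^2$ nodes in two layers.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:relu} and~\ref{thm:general}}

The upper bounds follow from Lemma~\ref{lem:upper}, with $f:=\dist_0-\dist_1+1/2$ as the classifier.

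For the lower bounds, let $h:=\lfloor l/2\rfloor$ in Theorem~\ref{thm:relu} and $h:=l$ in Theorem~\ref{thm:general}.
It suffices to treat the largest permitted $m$.
Put
\[
  g:=\lfloor k^{1/h}/95\rfloor,\qquad B:=\lfloor n^{1/10}\rfloor .
\]
If $C$ is large, then $n\ge k\ge C^h$ gives
\[
  h\le\log n,\qquad g\ge\max\{48,\ k^{1/h}/190\},\qquad B\ge\max\{64,\ n^{1/11}\},
\]
and the two inequalities required by Lemma~\ref{lem:embed} hold.

For Theorem~\ref{thm:relu}, start with the seed for $\fN(m,1)$, a class that contains $\fN(m,l-2h)$, and apply Lemma~\ref{lem:two} $h$ times.
For Theorem~\ref{thm:general}, start with the seed for $\fT(m,0,D)$ and apply Lemma~\ref{lem:round} $h$ times.
At each step choose $K$ first, and then $M$ as Lemma~\ref{lem:embed} requires.
All dimensions are at most $3(4g+1)^h\le k$.
The relative losses in error therefore sum to at most
\[
  4hkm^2B^{-g/100}\qquad\text{or}\qquad 2hmDB^{-g},
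\]
respectively.
Since $B^{g/100}\ge n^{k^{1/h}/209000}$ and $hk\le n^2$, both are at most $1/20$ when $c=10^{-6}$ and $C$ is large.
The final problem has error at least $0.12\cdot0.95>1/9$.
Let $S$ be its image under the affine map of Lemma~\ref{lem:embed}.
Both function classes are closed under affine changes of input, so the same error bound holds on $S$.

It remains to bound the lengths when $D=1$.
Let the integer $R$ bound the coordinates of the current problem and all numbers $K\varphi_j(v)$ used so far.
For the seed, $R=1$.
In the next masking, $K$ is an integer of size $n^{O(g)}R$.
No coordinate of any run exceeds $kB^2$ in absolute value, so the costs other than \eqref{eq:heavy} total at most $n^{O(g)}R$.
A wrong choice in an excursion raises \eqref{eq:heavy} by at least $M/2$.
Thus $M$ can be a multiple of $4B^g$ of size $n^{O(g)}R$, which keeps all numbers integral.
After $l$ maskings, every length, including the large constants in Lemma~\ref{lem:embed}, can be taken to be an integer of size $n^{O(lg)}$.
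\qed

\section{Related work}\label{sec:related}

\citet{telgarsky15} separated deep from shallow ReLU networks with an iterated tent map, and \citet{telgarsky16} extended the argument to the semi-algebraic nodes on which $\fT(m,l,D)$ is modeled.
\citet{eldan_shamir} separated two hidden layers from one, and \citet{krishnan_mossel} gave a tradeoff for exact computation on Boolean inputs.

The closest result on neural networks is the exponential separation of all adjacent depths by \citet{safran}, which constructs a separate function for each depth.
His proof removes a layer by passing to one of many small copies of a problem, on which that layer is affine; he builds on a collapse argument of \citet{srv}.
Lemma~\ref{lem:round} follows this plan, with noisy digits in place of points in general position.
What is added here is a mask that a short graph can undo, a version of it that costs two ReLU layers, and the resulting match with the upper bounds.

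On the side of algorithms, \citet{carstensen} constructed one-parameter families of graphs with $n^{\Omega(\log n)}$ different shortest paths.
\citet{mulmuley_shah} simplified these and deduced a logarithmic bound on parallel time for machines without bit operations.
The use of heavy weights to make a path retrace its choices comes from these constructions, and Lemma~\ref{lem:embed} is a form of it with many parameters.
Among the smaller ingredients, the $5\times5$ count in Lemma~\ref{lem:trace} is the argument of \citet{kst}, the seeds are in the spirit of \citet{minsky_papert}, and the two-layer minimum in Lemma~\ref{lem:upper} is a variant of a construction of \citet{srv}.

ReLU networks have also been studied as exact algorithms for combinatorial optimization.
\citet{hertrich_sering} gave networks of polynomial size for maximum flows, and \citet{hertrich_loho} proved lower bounds when the signs of the weights are restricted.
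\citet{brunck} showed that two hidden layers represent every continuous piecewise affine function, so at the depths considered here only the size is in question.

The corresponding tradeoff is not known for Boolean or arithmetic circuits.
For detecting paths of small length $k$ with AND, OR, and NOT gates at depth $l$, \citet{cost} proved a bound of $n^{\Omega(k^{1/l}/l)}$, against an upper bound of $n^{O(k^{2/l})}$.
For iterated matrix multiplication, \citet{lst} proved superpolynomial bounds at every constant depth.
Theorem~\ref{thm:general} does not imply bounds in those models, because a network receives each length as one real number rather than as a string of bits.

Lastly, three questions are left open.
First, as with the fine scales of \citet{telgarsky15} and \citet{safran}, the superpolynomial bounds here need lengths of superpolynomial magnitude.
For $D=1$ the lengths have polynomially many bits, but no such bound is claimed for $D>1$ or for Theorem~\ref{thm:relu}.
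A superpolynomial bound at every constant depth for polynomially bounded integer lengths would give new lower bounds for threshold circuits, as in \citet{vardi_shamir}.
Second, the ReLU upper bound holds on each finite data set, and it is not shown that the same size and depth suffice for exact computation everywhere.
Third, the proofs do not cover sigmoid or softmax nodes.

\end{document}
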